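\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\usepackage{framed}
\usepackage{hyperref}
\usepackage[nameinlink]{cleveref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\Risk}{\mathrm{Risk}}

\begin{document}
\title{Random Projections with Optimal Accuracy in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The least possible variance and mean-squared error of a Johnson-Lindenstrauss transform from $\R^m$ to $\R^n$ were found by Skorski, who attained them with dense random orthogonal projections. We attain exactly the same values, at every input $x$, in time $O(\nnz(x)+n)$. For $m\geqslant 2n$ two non-zeros per column suffice, and we decide when one does. We extend this to the $p$-th moment of the distortion for every even $p$, in time $O(\nnz(x))+O_p(n^{3p/2+1})$.

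For large $m$ we also characterize the column patterns compatible with optimal accuracy: they are those that carry a spherical design of degree $p$. Hence the least number of hash buckets is the least $N$ such that $\ell_2^n$ embeds isometrically into $\ell_p^N$, and the least fraction of non-zeros per column tends to $0,\frac13,\frac13,\frac7{15},\ldots$ for $p=2,4,6,8,\ldots$ as $n$ grows.
\end{abstract}

\section{Introduction}
\subsection{Background}

A distributional Johnson-Lindenstrauss (DJL) transform~\cite{JL} is a random $n\times m$ matrix $A$ such that $\|Ax\|$ is likely to be close to $\|x\|$ for each fixed $x$. Skorski~\cite{Sk} determined how accurate it can be. For the relative error of the squared length, the least variance of an unbiased transform and the least mean-squared error (MSE) of any transform are, respectively,
\begin{align}\label{eq:values}
\frac{2(m-n)}{n(m+2)}\qquad\text{and}\qquad\frac{2(m-n)}{m(n+2)}.
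\end{align}
His construction attains these values at every $x$. It is a rescaled \emph{Haar projection}, that is, $n$ rows of a uniformly random orthogonal matrix. Three issues remain.
\begin{itemize}
\item \textbf{The optimal transform is slow.} It uses $n$ multiplications for each non-zero entry of $x$, whereas hashing uses one.
\item \textbf{The price of structure is unknown.} It is pointed out in~\cite{Sk} that existing constructions give up variance in return for sparsity or other patterns. This leaves open whether the loss is necessary.
\item \textbf{The answer may depend on the loss.} Higher moments are more sensitive to the rare collisions that a sparse matrix produces.
\end{itemize}
We therefore study the following question.
\begin{framed}
\centering
Which fast or sparse random embeddings have exactly optimal accuracy?
\end{framed}

\subsection{Related Work}

Haar projections also have the best failure probability~\cite{SkCOLT}, and they are optimal for trace estimation by non-adaptive linear estimators~\cite{WWZ} and for sketched least squares~\cite{EW}. All these results use the dense matrix.

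CountSketch~\cite{CCF,TZ} has one non-zero per column and variance at most $2/n$. When $n$ divides $m$, buckets of equal size~\cite{LL} reduce the worst-case variance to $2(m-n)/(nm)$. This is the closest earlier construction, and it exceeds \eqref{eq:values} by the factor $1+2/m$. Exact MSE formulas for Hadamard-based transforms are given in~\cite{CRW}. Achlioptas~\cite{Ach} showed that density $1/3$ retains the Gaussian moment bounds. When constant factors are ignored, sparsity is studied in~\cite{KN,NN}.

Our moment condition \eqref{eq:moments} describes the tight $p$-fusion frames of Bachoc and Ehler~\cite{BE}. Misawa~\cite{Mis} builds such frames for $p=n=2$ from orbits of signed permutations, a symmetrization that we also use. The link between designs and isometric embeddings into $\ell_p^N$ is classical~\cite{LV}.

\subsection{Contribution}

\begin{itemize}
\item \textbf{Optimal variance and MSE in input-sparsity time.} For all $n<m$, we reduce the cost of attaining \eqref{eq:values} from $\Theta(n\cdot\nnz(x))$ to $O(\nnz(x)+n)$. For every $m\geqslant2n$ we find the least possible column sparsity.
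\item \textbf{All even moments.} The optimal $p$-th moment is attained with one multiplication per non-zero input, followed by a step whose cost is bounded independently of $m$.
\item \textbf{A characterization of optimal patterns} for large $m$, which gives the exact number of buckets and the limiting density needed for each $p$.
\item \textbf{A technique for exact moment matching.} The directions of the columns are fixed. The fluctuations which they have in a Haar projection are reproduced by the lengths of the columns.
\end{itemize}

\section{Results}

Fix $1\leqslant n<m$ and an even $p\geqslant2$. A \emph{sampler} is a distribution of $n\times m$ matrices $A$. As in the calculations of~\cite{Sk}, the distortion is measured on squared lengths. The distortion and the risk are
\begin{align}
E(x)=\frac{\|Ax\|^2}{\|x\|^2}-1,\qquad \Risk_p=\sup_{x\neq0}\E[E(x)^p].
\end{align}
A sampler is \emph{unbiased} if $\E[E(x)]=0$ for all $x\ne0$. We minimize $\Risk_p$ either over unbiased samplers or over all samplers, and call a minimizer \emph{$p$-optimal}. Every statement below holds for both problems. They differ only in a scale $c$: with $B\sim\mathsf{Beta}\left(\frac n2,\frac{m-n}2\right)$, put
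\begin{align}
c=\frac mn\quad\text{(unbiased samplers)},\qquad c=\arg\min_{t}\E(tB-1)^p\quad\text{(all samplers)}.
\end{align}
We write $\nnz(x)$ for the number of non-zero entries of $x$. Time is the number of arithmetic operations needed to apply a matrix which has already been sampled. Constants $C_p$ and $O_p(\cdot)$ depend only on $p$.

\subsection{Sharp Lower Bounds}

We first record the value to be attained. The argument is the Beta factorization behind~\cite{SkCOLT}, and we include it because we need the equality case.

\begin{proposition}[Minimal Risk]\label{prop:risk}
The minimum of $\Risk_p$ is $\E(cB-1)^p$. Every $p$-optimal sampler has the form $A=\sqrt c\,F$ with $FF^T=I_n$ almost surely, and for it $\E[E(x)^p]$ does not depend on $x$. Conversely, $\sqrt c\,F$ is $p$-optimal whenever
\begin{align}\label{eq:moments}
\E\|Fx\|^{2k}=\E B^k\qquad\text{for all unit $x$ and }k=1,\ldots,p.
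\end{align}
\end{proposition}

For $p=2$ the minima are \eqref{eq:values}. The scale for the MSE is then $c=\E B/\E B^2=\frac{m+2}{n+2}$. It differs from the scale printed in~\cite{Sk}, although the minimal value agrees.

\subsection{Matching Construction}

\begin{theorem}[Best Variance and MSE with Sparse Matrices]\label{thm:variance}
\begin{enumerate}
\item[(a)] For all $n<m$, some $2$-optimal sampler runs in time $O(\nnz(x)+n)$.
\item[(b)] If $m\geqslant2n$, some $2$-optimal sampler has at most two non-zeros per column.
\item[(c)] Write $m=qn+r$ with $0\leqslant r<n$. A $2$-optimal sampler with at most one non-zero per column exists if and only if
\begin{align}\label{eq:criterion}
\frac{r(n-r)}{q(q+1)}\leqslant\frac{2n(m-n)}{m+2}.
\end{align}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:criterion} holds when $n$ divides $m$, and when $m\geqslant\max(2n,n^{3/2})$. It fails, for instance, for $(m,n)=(250,100)$. The sampler is shown in \Cref{alg:variance}, where for a matrix $F$ with columns $f_i$ we write
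\begin{align}
\alpha(F)=\sum_{i=1}^m\|f_i\|^4,\qquad \alpha^*=m\,\E B^2=\frac{n(n+2)}{m+2}.
\end{align}

\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{an $n\times m$ matrix $F_0$ with $F_0F_0^T=I_n$ and $\alpha(F_0)\leqslant\alpha^*$.}
$F\gets[\,I_n\ \ 0\,]$ with probability $\frac{\alpha^*-\alpha(F_0)}{n-\alpha(F_0)}$, and $F\gets F_0$ otherwise\;
$Q\gets$ a uniformly random $m\times m$ signed permutation matrix\;
\Return $\sqrt c\,FQ$
\caption{Sparse transform with the best variance or MSE.}
\label{alg:variance}
\end{algorithm}

\medskip
For higher moments we hash first and then apply a small dense matrix. Say that a matrix \emph{uses $N$ buckets} if its columns lie on at most $N$ lines through the origin. To apply it, one adds a multiple of each non-zero $x_i$ to one of $N$ counters, and multiplies the counters by an $n\times N$ matrix.

\begin{theorem}[Best $p$-th Moment in Input-Sparsity Time]\label{thm:time}
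For every even $p$ and all $n<m$, some random $F$ satisfying \eqref{eq:moments} uses $O_p(n^{3p/2})$ buckets. In particular, there is a $p$-optimal sampler which runs in time
\begin{align}
O(\nnz(x))+O_p\big(n^{3p/2+1}\big).
\end{align}
\end{theorem}

The same $F$, suitably scaled, is optimal for every even moment up to $p$.

\subsection{Patterns that Allow Optimal Accuracy}

Let $y$ be uniform on the unit sphere $\Sph^{n-1}$, and let $\gamma_k=\E y_1^{2k}$. A probability measure $\mu$ on $\Sph^{n-1}$ is a \emph{$p$-design} if $\int\langle u,v\rangle^p\,d\mu(u)$ is the same for all unit $v$. Applying the Laplacian in $v$, and averaging over $v$ to find the constants, we get
\begin{align}\label{eq:design}
\int\langle u,v\rangle^{2k}\,d\mu(u)=\gamma_k\|v\|^{2k}\qquad\text{for }k\leqslant p/2 .
\end{align}
By Carath\'eodory's theorem, a closed set which carries a $p$-design carries a finitely supported one.

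A \emph{pattern} is a family $\mathcal P$ of non-empty closed subsets of $\Sph^{n-1}$ which is closed in the Hausdorff metric. A sampler \emph{follows} $\mathcal P$ if almost surely there is $D\in\mathcal P$ such that every column is a multiple of a vector in $D$. Column sparsity $s$ is the pattern whose only member is the set of $s$-sparse unit vectors. Using $N$ buckets is the pattern of all sets with at most $N$ points.

\begin{theorem}[Characterization of Optimal Patterns]\label{thm:pattern}
\begin{enumerate}
\item[(a)] Let a $p$-design have atoms $u_1,\ldots,u_N$ with weights $w_l\geqslant w>0$, and let
\begin{align}\label{eq:largem}
m\geqslant C_p\big(n^p+n^{p/2}/w\big).
\end{align}
Then some random $F$ whose columns are multiples of the $u_l$ satisfies \eqref{eq:moments}.
\item[(b)] If no member of a pattern $\mathcal P$ carries a $p$-design, then for all sufficiently large $m$ no sampler following $\mathcal P$ is $p$-optimal.
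\end{enumerate}
Thus, for $m$ large in terms of $n,p,\mathcal P$, a $p$-optimal sampler following $\mathcal P$ exists if and only if some member of $\mathcal P$ carries a $p$-design.
\end{theorem}

The sampler in (a) picks one of $O_p(1)$ fixed matrices and applies a random signed permutation to its columns.

\begin{corollary}[Exact Thresholds]\label{cor:thresholds}
Fix $n$ and $p$, and let $m$ be sufficiently large.
\begin{enumerate}
\item[(a)] The least number of buckets of a $p$-optimal sampler is the least $N$ such that $\ell_2^n$ embeds linearly and isometrically into $\ell_p^N$.
\item[(b)] The least column sparsity of a $p$-optimal sampler is a number $s(n,p)$ independent of $m$, and
\begin{align}
s(n,2)=1,\quad s(n,4)=\left\lceil\frac{n+2}3\right\rceil,\quad
\lim_{n\to\infty}\frac{s(n,p)}n=1-\prod_{i=1}^{\lfloor p/4\rfloor}\frac{2i}{2i+1}.
\end{align}
\end{enumerate}
\end{corollary}

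So Achlioptas's density $1/3$ is the limiting threshold for $p=4$ and $p=6$, and it is too small for $p\geqslant8$. The number in (a) is at least $\binom{n+p/2-1}{p/2}$~\cite{LV}, so the exponent of the bucket count in \Cref{thm:time} is optimal up to a factor of $3$. For $p\geqslant4$ we do not determine the thresholds when $m$ is small.

\subsection{Numerical Comparison}

\Cref{tab:comparison} compares worst-case variances when $n$ divides $m$. The gain over equal buckets is small, and its point is that the optimum is reached exactly. The gain over~\cite{Sk} is a factor of $n$ in the number of non-zeros. Our guarantees concern moments, and we do not claim the optimal failure probability of~\cite{SkCOLT}.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Sampler & Column sparsity & Variance & $(10000,100)$ & $(100,20)$\\
\midrule
Gaussian & $n$ & $\frac2n$ & $0.020000$ & $0.1000$\\[2pt]
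CountSketch~\cite{CCF,TZ} & $1$ & $\frac{2(m-1)}{nm}$ & $0.019998$ & $0.0990$\\[2pt]
Equal buckets~\cite{LL} & $1$ & $\frac{2(m-n)}{nm}$ & $0.019800$ & $0.0800$\\[2pt]
Haar~\cite{Sk} & $n$ & $\frac{2(m-n)}{n(m+2)}$ & $0.019796$ & $0.0784$\\[2pt]
\Cref{alg:variance} & $1$ & $\frac{2(m-n)}{n(m+2)}$ & $0.019796$ & $0.0784$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Worst-case variance of unbiased samplers, with values for two pairs $(m,n)$.}
\label{tab:comparison}
\end{table}

\subsection{Techniques}

Throughout, $X$ is uniform on $\Sph^{m-1}$, $y$ is uniform on $\Sph^{n-1}$, and $Q$ is a uniform signed permutation matrix. They are independent of each other and of the sampled matrix. We use the power sums $\sigma_k(v)=\sum_iv_i^{2k}$. The four lemmas below are proved in the appendix.

The first lemma replaces \eqref{eq:moments}, which concerns every input, by finitely many conditions on a random vector from the row space.

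\begin{lemma}[Reduction to Power Sums]\label{lem:dual}
Let $F$ be random with $FF^T=I_n$, and consider the condition
\begin{align}\label{eq:powersums}
\E\prod_j\sigma_{k_j}(F^Ty)=\E\prod_j\sigma_{k_j}(X)\qquad\text{whenever }k_j\geqslant1,\ \sum_jk_j\leqslant p.
\end{align}
If $F$ satisfies \eqref{eq:moments}, it satisfies \eqref{eq:powersums}. If $F$ satisfies \eqref{eq:powersums}, then $FQ$ satisfies \eqref{eq:moments}.
\end{lemma}

We will prescribe the power sums through the column lengths. This can be done for values near the typical ones, so we first remove the tails without changing the moments.

\begin{lemma}[Bounded Substitute for Power Sums]\label{lem:bounded}
For $m\geqslant C_p$ there is a random vector $S=(S_1,\ldots,S_p)$, taking at most $C_p$ values, whose mixed moments of degree at most $p$ equal those of $(\sigma_1(X),\ldots,\sigma_p(X))$, and which always satisfies
\begin{align}
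S_1=1,\qquad \left|\frac{S_k}{\E\sigma_k(X)}-1\right|\leqslant\frac{C_p}{\sqrt m}.
\end{align}
\end{lemma}

The lengths come from a quadrature rule with equal weights. The next lemma is a locally uniform version, on the line, of the averaging-set theorem of Seymour and Zaslavsky~\cite{SZ}.

\begin{lemma}[Prescribing Empirical Moments]\label{lem:quadrature}
Let $I\subseteq\R$ be open and non-empty. Let $L$ be a linear functional on polynomials in $\xi$ of degree at most $p$, with $L(1)=1$ and $L(f)>0$ for every $f\neq0$ which is non-negative on $I$. Then there are $\eta>0$, $M_0$ and a compact $J\subset I$ with the following property. For every $M\geqslant M_0$ and every $v\in\R^p$ with $\max_k|v_k-L(\xi^k)|\leqslant\eta$, there are $\xi_1,\ldots,\xi_M\in J$ such that
\begin{align}
\frac1M\sum_{i=1}^M\xi_i^k=v_k,\qquad k=1,\ldots,p.
\end{align}
\end{lemma}

Finally, the impossibility results need a converse to \Cref{prop:risk}.

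\begin{lemma}[One Loss Determines the Moments]\label{lem:rigid}
Suppose that $p=2$, or that $m$ is sufficiently large in terms of $n$ and $p$. If $\sqrt c\,F$ is $p$-optimal, then $F$ satisfies \eqref{eq:moments}.
\end{lemma}

\section{Proofs}

\subsection{Proof of \Cref{prop:risk}}

Consider a sampler of finite risk. Given $A$, choose an $n$-dimensional subspace $W$ containing its row space. The projection of $X$ onto $W$ is $\sqrt B\,u$, where $u$ is uniform on the unit sphere of $W$ and the Beta variable $B$ is independent of $(A,u)$. So $\|AX\|^2=BZ$, with $Z=\|Au\|^2$ independent of $B$. By Jensen's inequality,
\begin{align}
\Risk_p\geqslant\E(BZ-1)^p\geqslant\E(B\,\E Z-1)^p\geqslant\E(cB-1)^p.
\end{align}
For unbiased samplers the last step holds because $\E Z=1/\E B=c$.

Suppose equality holds throughout. Strict convexity gives $Z=c$ almost surely. Hence $A/\sqrt c$ is an isometry on $W$, and $AA^T=cI_n$. The function $x\mapsto\E[E(x)^p]$ is then continuous on the sphere and its mean equals its supremum, so it is constant.

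Under \eqref{eq:moments}, the sampler $\sqrt c\,F$ has $\E[E(x)^p]=\E(cB-1)^p$ for all $x$, and it is unbiased when $c=m/n$. A Haar projection satisfies \eqref{eq:moments}, so the bound is attained.\qed

\subsection{Proof of \Cref{thm:variance}}

If $FF^T=I_n$, then $\sigma_1(F^Ty)=1$ and $\E\sigma_2(F^Ty)=\gamma_2\,\E\alpha(F)$. Also $\gamma_2=\frac3{n(n+2)}$ and $\E\sigma_2(X)=\frac3{m+2}$. So for $p=2$ condition \eqref{eq:powersums} says exactly that $\E\alpha(F)=\alpha^*$. Since $\alpha([\,I_n\ 0\,])=n>\alpha^*$, the mixture in \Cref{alg:variance} is well defined and has this property. Its output is $2$-optimal by \Cref{lem:dual} and \Cref{prop:risk}.

It remains to choose $F_0$. Columns of equal length always qualify, because then $\alpha(F_0)=n^2/m\leqslant\alpha^*$.

\subsubsection{Two Non-zeros per Column.}
We use the spectral tetris frame of~\cite{CFMWZ}. Let $\rho=m/n\geqslant2$, and let $\phi_l$ be the fractional part of $l\rho$, so that $\phi_0=\phi_n=0$. For every $0<l<n$ with $\phi_l>0$ take the two unit columns
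\begin{align}
\sqrt{\phi_l/2}\;e_l\pm\sqrt{1-\phi_l/2}\;e_{l+1}.
\end{align}
Their outer products add up to $\phi_le_le_l^T+(2-\phi_l)e_{l+1}e_{l+1}^T$. The $l$-th diagonal entry of the total falls short of $\rho$ by
\begin{align}
\rho-\phi_l-(2-\phi_{l-1})\mathbf 1[\phi_{l-1}>0].
\end{align}
This is an integer greater than $\rho-3\geqslant-1$, so it is non-negative. Add that many copies of $e_l$. The outer products now add up to $\rho I_n$, and taking the trace shows that there are $m$ columns. Dividing by $\sqrt\rho$ gives $F_0$. This proves (b), and also (a) for $m\geqslant2n$.

\subsubsection{The Range $m<2n$.}
We use the rotations of Bendel and Mickey~\cite{BM}, starting from $[\,I_n\ 0\,]$. While the squared column lengths are not all $n/m$, pick one column above this value and one below. Rotating the pair by $\pi/2$ exchanges their lengths, so some intermediate angle makes one squared length exactly $n/m$. The rows remain orthonormal. After fewer than $m$ rotations we have $F_0$, and it can be applied in time $O(m)=O(n)$. This completes (a).

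\subsubsection{One Non-zero per Column.}
Let $FF^T=I_n$ with at most one non-zero per column. The rows are unit vectors with disjoint supports, of sizes $b_l\geqslant1$ with $\sum_lb_l\leqslant m$. By the Cauchy-Schwarz inequality and the convexity of $1/b$,
\begin{align}
\alpha(F)\geqslant\sum_{l=1}^n\frac1{b_l}\geqslant\frac{n-r}q+\frac r{q+1}=\frac1m\left(n^2+\frac{r(n-r)}{q(q+1)}\right)=:\alpha_1.
\end{align}
Equality holds when the rows are the normalized indicators of a partition into sets of sizes $q$ and $q+1$. Since $\alpha^*=\frac1m\big(n^2+\frac{2n(m-n)}{m+2}\big)$, condition \eqref{eq:criterion} says that $\alpha_1\leqslant\alpha^*$.

If it holds, we take this partition matrix as $F_0$. Conversely, if $\sqrt c\,F$ is $2$-optimal, then $FF^T=I_n$, and \Cref{lem:rigid} at $x=e_1,\ldots,e_m$ gives $\E\alpha(F)=m\E B^2=\alpha^*$. With one non-zero per column this forces $\alpha_1\leqslant\alpha^*$.\qed

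\subsection{Proof of \Cref{thm:pattern}}

\subsubsection{Choosing the Lengths.}
Split the $m$ columns into buckets $K_1,\ldots,K_N$ whose sizes satisfy $|m_l-w_lm|<1$. Fix a value of the vector $S$ from \Cref{lem:bounded}. We claim that there are $d_i\geqslant0$ such that, for every $l$,
\begin{align}\label{eq:lengths}
\sum_{i\in K_l}d_i^k=\frac{w_lS_k}{\gamma_k},\qquad k=1,\ldots,p.
\end{align}
Let $Y=\chi_n^2/n$. Since $X_1^2$ has the law of $By_1^2$ with independent factors,
\begin{align}
\E\sigma_k(X)=m\gamma_k\,\E B^k,\qquad
\E B^k=\frac{\E(\chi_n^2)^k}{\E(\chi_m^2)^k}=\Big(\frac nm\Big)^k\E Y^k\,\big(1+O_p(1/m)\big).
\end{align}
After the substitution $d_i=\frac nm\tau_i$, the system \eqref{eq:lengths} therefore reads
\begin{align}
\frac1{m_l}\sum_{i\in K_l}\tau_i^k=(1+\epsilon_k)\,\E Y^k,\qquad \epsilon_k=O_p\Big(\frac1{\sqrt m}+\frac1{wm}\Big).
\end{align}
Put $\xi_i=\sqrt n(\tau_i-1)$ and $\Xi_n=\sqrt n(Y-1)$. By the binomial theorem, an equivalent system is
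\begin{align}\label{eq:centered}
\frac1{m_l}\sum_{i\in K_l}\xi_i^k=\E\,\Xi_n^k+n^{k/2}\sum_{j=1}^k\binom kj(-1)^{k-j}\epsilon_j\,\E Y^j,\qquad k=1,\ldots,p,
\end{align}
to be solved with $\xi_i\geqslant-\sqrt n$. We have $\E Y^j=O_p(1)$. Thus, by taking $C_p$ in \eqref{eq:largem} large, we make the last term as small as we wish and $m_l$ as large as we wish, uniformly in $n$.

Apply \Cref{lem:quadrature} with $I=\R$ and with $L$ the expectation under the centered normal law of variance $2$. It yields $\eta$ and $J$. The moments of $\Xi_n$ converge to those of this law. So there is $n_0(p)$ such that, for $n\geqslant n_0(p)$, the first $p$ of them are within $\eta/2$ of their limits and $J\subset(-\sqrt n,\infty)$. For these $n$ the lemma solves \eqref{eq:centered}.

For each of the finitely many $n<n_0(p)$, apply the lemma instead to the law of $\Xi_n$, which has a density on $I=(-\sqrt n,\infty)$. This proves the claim with a constant depending only on $p$.

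\subsubsection{Verifying the Moments.}
Let the $i$-th column of $F$ be $\sqrt{d_i}\,u_l$ for $i\in K_l$. By \eqref{eq:lengths},
\begin{align}
\sigma_k(F^Ty)=\frac{S_k}{\gamma_k}\sum_{l=1}^Nw_l\langle u_l,y\rangle^{2k},\qquad k=1,\ldots,p.
\end{align}
For $k\leqslant p/2$ this equals $S_k$ for every unit $y$, by \eqref{eq:design}. The case $k=1$ shows that $FF^T=I_n$. For $k>p/2$ it may depend on $y$, but its mean over $y$ is still $S_k$.

A product in \eqref{eq:powersums} has at most one factor with $k_j>p/2$. Its mean over $y$ is therefore $\prod_jS_{k_j}$. Averaging over $S$ and using \Cref{lem:bounded} gives \eqref{eq:powersums}. By \Cref{lem:dual} the matrix $FQ$ satisfies \eqref{eq:moments}, and its columns are again multiples of the $u_l$. This proves (a).

\subsubsection{Necessity of a Design.}
Let $h=p/2$. For a probability measure $\mu$ on $\Sph^{n-1}$ define
\begin{align}
\Delta(\mu)=\Var_y\left[\frac1{\gamma_h}\int\langle u,y\rangle^p\,d\mu(u)\right].
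\end{align}
This function is weakly continuous, and it vanishes only at $p$-designs. The family $\mathcal P$ is compact in the Hausdorff metric, so the probability measures carried by its members form a weakly compact set. Under the assumption of (b), the minimum $\delta$ of $\Delta$ on this set is positive.

Let $\sqrt c\,F$ be $p$-optimal and follow $\mathcal P$, with $m$ large enough for \Cref{lem:bounded,lem:rigid}. Write its columns as $f_i=t_iu_i$, with all $u_i$ in one member of $\mathcal P$. Put $T=\sum_it_i^p>0$, and let $\mu$ give mass $t_i^p/T$ to $u_i$. Then $\sigma_h(F^Ty)=T\int\langle u,y\rangle^pd\mu(u)$. Conditioning on $F$, we obtain
\begin{align}
\Var[\sigma_h(F^Ty)]\geqslant\gamma_h^2\,\E[T^2\Delta(\mu)]\geqslant\delta\,(\gamma_h\E T)^2=\delta\,\big(\E\sigma_h(F^Ty)\big)^2.
\end{align}
By \Cref{lem:rigid,lem:dual}, and since $h+h=p$, the variable $\sigma_h(F^Ty)$ has the same mean and variance as $\sigma_h(X)$. By \Cref{lem:bounded} this variance is at most $C_p^2/m$ times the squared mean. Hence $m\leqslant C_p^2/\delta$, which proves (b).\qed

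\subsection{Proof of \Cref{thm:time}}

We need a design without small weights. We obtain it from $p$-wise independence, in the manner of Kuperberg~\cite{Kup}.

Apply \Cref{lem:quadrature} to the standard normal law with $I=\R\setminus\{0\}$. It gives a multiset $\mathcal Z$ of non-zero reals whose first $p$ moments are Gaussian, and whose size is a power of two depending only on $p$. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(n,|\mathcal Z|)$ elements. Fix a map $\zeta:\mathbb F\to\mathcal Z$ which takes each element equally often, and distinct points $a_1,\ldots,a_n\in\mathbb F$.

To each of the $|\mathbb F|^p=O_p(n^p)$ polynomials $f$ over $\mathbb F$ of degree less than $p$, assign the vector
\begin{align}
z_f=\big(\zeta(f(a_1)),\ldots,\zeta(f(a_n))\big).
\end{align}
For uniform $f$ its coordinates are $p$-wise independent and uniform on $\mathcal Z$. So $\E\langle z_f,v\rangle^p$ is the same as for a standard Gaussian vector, and is proportional to $\|v\|^p$. Hence the directions $z_f/\|z_f\|$, with weights proportional to $\|z_f\|^p$, form a $p$-design. All the norms satisfy $\|z_f\|^2=\Theta_p(n)$, so all the weights are $\Omega_p(n^{-p})$.

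If $m\geqslant C_pn^{3p/2}$ with $C_p$ large, \Cref{thm:pattern}(a) now gives a matrix using $O_p(n^p)$ buckets. For smaller $m$, a Haar projection uses at most $m=O_p(n^{3p/2})$ buckets.\qed

\subsection{Proof of \Cref{cor:thresholds}}

\subsubsection{Buckets.}
An isometric embedding into $\ell_p^N$ is a list of vectors $b_1,\ldots,b_N$ with $\sum_l\langle b_l,v\rangle^p=\|v\|^p$ for all $v$. After normalizing the non-zero $b_l$ and taking weights proportional to $\|b_l\|^p$, this is the same as a $p$-design with at most $N$ atoms. So (a) follows from \Cref{thm:pattern}.

\subsubsection{Sparsity for $p=2$ and $p=4$.}
By \Cref{thm:pattern}, $s(n,p)$ is the least $s$ such that the $s$-sparse unit vectors carry a $p$-design. The standard basis is a $2$-design.

Let $Q'$ be a uniform $n\times n$ signed permutation. For fixed $v$, the mean $\E_{Q'}\langle Q'u,v\rangle^p$ is a symmetric form of degree $p/2$ in the $u_i^2$. It is thus a linear combination of the products $\prod_j\sigma_{k_j}(u)$ with $\sum_jk_j=p/2$. Consequently, for a random unit vector $u$ independent of $Q'$,
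\begin{align}\label{eq:symdesign}
\begin{gathered}
\text{the law of $Q'u$ is a $p$-design whenever}\\
\text{these products have the same means for $u$ as for $y$.}
\end{gathered}
\end{align}
For $p=4$ the only condition is $\E\sigma_2(u)=n\gamma_2=3/(n+2)$. By \eqref{eq:design}, every $4$-design satisfies it. On $s$-sparse unit vectors $\sigma_2$ takes exactly the values in $[1/s,1]$, so $s(n,4)=\lceil(n+2)/3\rceil$.

\subsubsection{Limiting Density.}
Let $g$ be standard normal, $r=\lfloor p/4\rfloor$, and $\lambda_p=\prod_{i=1}^r\frac{2i}{2i+1}$. Expanding in the Hermite polynomials $H_j$, for which $\E H_j(g)^2=j!$, gives
\begin{align}\label{eq:christoffel}
\max_{f\neq0,\ \deg f\leqslant p/2}\frac{f(0)^2}{\E f(g)^2}=\sum_{j=0}^{p/2}\frac{H_j(0)^2}{j!}=\sum_{i=0}^r\frac{(2i-1)!!}{(2i)!!}=\frac1{\lambda_p},
\end{align}
and the maximum is attained by an even polynomial $f$. If $\mu$ is a $p$-design on $s$-sparse vectors, then for this $f$, by \eqref{eq:design},
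\begin{align}
\Big(1-\frac sn\Big)f(0)^2\leqslant\frac1n\sum_{i=1}^n\int f(\sqrt n\,u_i)^2\,d\mu(u)=\E f(\sqrt n\,y_1)^2.
\end{align}
The right side tends to $\E f(g)^2=\lambda_pf(0)^2$. Thus $\liminf s(n,p)/n\geqslant1-\lambda_p$.

For the upper bound fix $0<\lambda<\lambda_p$, and define
\begin{align}
L(f)=\frac{\E f(g)-\lambda f(0)}{1-\lambda}.
\end{align}
A non-negative polynomial on $\R$ is a sum of squares. So by \eqref{eq:christoffel}, $L$ satisfies the assumptions of \Cref{lem:quadrature} with $I=\R$. Let $s=\lceil(1-\lambda)n\rceil$, and take $S$ from \Cref{lem:bounded} in dimension $n$ in place of $m$. Put $v_{2k}=n^kS_k/s$ and $v_{2k-1}=0$ for $1\leqslant k\leqslant p/2$.

Since $\E\sigma_k(y)=n\gamma_k$ and $n^k\gamma_k\to\E g^{2k}$, we have $v_j\to L(\xi^j)$ for all $j\leqslant p$, uniformly over the values of $S$. For large $n$, \Cref{lem:quadrature} therefore gives $\xi_1,\ldots,\xi_s$ such that $u=(\xi_1,\ldots,\xi_s,0,\ldots,0)/\sqrt n$ has $\sigma_k(u)=S_k$ for $k\leqslant p/2$. This is an $s$-sparse unit vector, and \eqref{eq:symdesign} yields a $p$-design. Letting $\lambda\to\lambda_p$ finishes the proof.\qed

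\appendix

\section{Proofs}

\subsection{Proof of \Cref{lem:dual}}

For every $x$ we have $\E_y\langle F^Ty,x\rangle^{2k}=\gamma_k\|Fx\|^{2k}$, and for unit $x$ we have $\E\langle X,x\rangle^{2k}=\gamma_k\E B^k$. The powers $\langle\cdot,x\rangle^{2k}$ span the forms of degree $2k$. So \eqref{eq:moments} says that every form of even degree at most $2p$ has the same mean at $F^Ty$ as at $X$. This implies \eqref{eq:powersums}.

Conversely, assume \eqref{eq:powersums}, and fix a unit $x$ and $k\leqslant p$. The form $f(v)=\E_Q\langle v,Qx\rangle^{2k}$ is invariant under signed permutations, so it is a symmetric form of degree $k$ in the $v_i^2$. By Newton's identities it is a linear combination of the products $\prod_j\sigma_{k_j}(v)$ with $\sum_jk_j=k$. Therefore
\begin{align}
\gamma_k\,\E\|FQx\|^{2k}=\E f(F^Ty)=\E f(X)=\gamma_k\,\E B^k,
\end{align}
which is \eqref{eq:moments} for $FQ$.\qed

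\subsection{Proof of \Cref{lem:bounded}}

Write $X=g/\|g\|$ for a standard Gaussian $g\in\R^m$, so that $X$ is independent of $\|g\|$. Let $T_k=\sqrt m\,(\sigma_k(X)/\E\sigma_k(X)-1)$ for $2\leqslant k\leqslant p$. Since $\sigma_k(g)=\|g\|^{2k}\sigma_k(X)$, independence gives
\begin{align}\label{eq:ratio}
\frac{\sigma_k(X)}{\E\sigma_k(X)}=\frac{\sigma_k(g)}{\E\sigma_k(g)}\cdot\frac{\E\|g\|^{2k}}{\|g\|^{2k}}=\E\left[\frac{\sigma_k(g)}{\E\sigma_k(g)}\,\middle|\,X\right].
\end{align}
We have $\E\|g\|^{2k}=m^k(1+O_p(1/m))$. By the first equality in \eqref{eq:ratio}, the central limit theorem and the delta method, $T=(T_2,\ldots,T_p)$ converges in law to a centered Gaussian vector $T^\infty$. Its covariance is that of
\begin{align}
\big(g_1^{2k}/\E g_1^{2k}-k\,g_1^2\big)_{k=2}^p.
\end{align}
These polynomials have distinct positive degrees, so $T^\infty$ is non-degenerate.

By the last expression in \eqref{eq:ratio} and Jensen's inequality, each even moment of $T_k$ is at most the same moment of a normalized sum of centered i.i.d.\ variables. It is therefore bounded in $m$. Hence all mixed moments of $T$ converge to those of $T^\infty$.

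Let $\Phi(t)$ list the monomials of degrees $1,\ldots,p$ in $t\in\R^{p-1}$. The point $\E\Phi(T^\infty)$ is interior to the convex hull of $\Phi(\R^{p-1})$. Otherwise a separating hyperplane would give a non-zero polynomial $f\geqslant0$ with $\E f(T^\infty)\leqslant0$, which is impossible. Take a simplex inside the hull with this point in its interior. Each vertex is a finite convex combination, so the simplex lies in the convex hull of $\Phi(\mathcal T)$ for a finite set $\mathcal T$ depending only on $p$.

For large $m$ the point $\E\Phi(T)$ lies in the simplex. So some random $T'\in\mathcal T$ has $\E\Phi(T')=\E\Phi(T)$. Take $S_1=1$ and $S_k=(1+T'_k/\sqrt m)\,\E\sigma_k(X)$ for $k\geqslant 2$.\qed

\subsection{Proof of \Cref{lem:quadrature}}

Let $\varphi(\xi)=(\xi,\ldots,\xi^p)$ and $v^\circ=(L(\xi),\ldots,L(\xi^p))$. Distances are in the maximum norm. By the separation argument just used, the assumption on $L$ puts $v^\circ$ in the interior of the convex hull of $\varphi(I)$. So there are $\eta>0$ and a finite $I_0\subset I$ such that the ball of radius $2\eta$ around $v^\circ$ lies in the convex hull of $\varphi(I_0)$.

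Fix distinct $z_1,\ldots,z_p\in I$, and let $b=\sum_j\varphi(z_j)$. The map $z'\mapsto\sum_j\varphi(z'_j)$ has an invertible Jacobian at $z$, by the Vandermonde formula. Hence it covers a ball of some radius $\rho>0$ around $b$, with all $z'_j$ in a fixed compact subset of $I$. Let $J$ be the union of this subset and $I_0$.

Let $K=\lfloor\theta M\rfloor$, where the constant $0<\theta<1/p$ is so small that
\begin{align}
v'=\frac{Mv-Kb}{M-pK}
\end{align}
is within $2\eta$ of $v^\circ$ whenever $v$ is within $\eta$ of $v^\circ$. Write $v'$ as a convex combination of $\varphi(I_0)$ and round the multiplicities. This gives $M-pK$ points of $I_0$ whose values of $\varphi$ add up to $Mv-Kb-e$, where $e$ is bounded independently of $M$ and $v$.

For large $M$ the vector $e/K$ has norm less than $\rho$. Choose $z'$ with $\sum_j\varphi(z'_j)=b+e/K$, and add $K$ copies of each $z'_j$. The values of $\varphi$ at all $M$ points now add up to $Mv$.\qed

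\subsection{Proof of \Cref{lem:rigid}}

By \Cref{prop:risk}, $F^TF$ is an orthogonal projection of rank $n$, and $\E(c\|Fx\|^2-1)^p$ is constant on the sphere. As in~\cite{BE}, we expand in the Jacobi polynomials $P_j$, which are orthogonal for the law of $B$.

Take a polynomial in $x$ of degree less than $2j$, and average it over the orthogonal groups of the range and the kernel of $F^TF$. On the sphere the result is a polynomial in $\|Fx\|^2$ of degree less than $j$. So $P_j(\|Fx\|^2)$ is orthogonal in $L^2(\Sph^{m-1})$ to all polynomials of degree less than $2j$. The same holds for
\begin{align}
G_j(x)=\E P_j(\|Fx\|^2),
\end{align}
which has degree at most $2j$. The functions $G_0,\ldots,G_p$ are thus pairwise orthogonal.

Write $(cb-1)^p=\sum_{j=0}^p\ell_jP_j(b)$. The sum $\sum_j\ell_jG_j$ is constant on the sphere, so $\ell_jG_j=0$ there for $j\geqslant1$. Condition \eqref{eq:moments} is equivalent to $G_1=\cdots=G_p=0$. By Rodrigues' formula and $j$ integrations by parts, $\ell_j$ is a non-zero multiple of
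\begin{align}
I_j=\E\big[(cB-1)^{p-j}B^j(1-B)^j\big].
\end{align}
For even $j$ we have $I_j>0$, so $G_j=0$.

\subsubsection{The Case $j=1$.}
For unbiased samplers $G_1=0$ by definition. In the other problem the choice of $c$ gives $\E[(cB-1)^{p-1}B]=0$, and hence
\begin{align}
I_1=-\E[(cB-1)^{p-1}B^2]=-\frac1c\,\E[(cB-1)^pB]<0.
\end{align}
This proves the lemma for $p=2$.

\subsubsection{Odd $j\geqslant3$.}
Let $\Gamma_a$ be a Gamma variable of shape $a$ and scale $1$. As $m\to\infty$, the moments of $mB/2$ converge to those of $\Gamma_{n/2}$. Moreover, $m/(2c)$ converges to some $\kappa>0$ with
\begin{align}\label{eq:base}
\E(\Gamma_{n/2+1}-\kappa)^{p-1}\geqslant0.
\end{align}
Indeed, in the unbiased problem $\kappa=n/2$, and all cumulants of $\Gamma_{n/2+1}-\kappa$ are positive. In the other problem $m/(2c)$ is the unique root of the strictly decreasing function $t\mapsto\E[(mB/2-t)^{p-1}\,mB/2]$. It converges to the root of the limiting function, and \eqref{eq:base} holds with equality.

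After multiplication by a positive factor depending on $m$, the number $I_j$ converges to $\E(\Gamma_{n/2+j}-\kappa)^{p-j}$. We show that this limit is positive. By \eqref{eq:base} and induction, it suffices to prove for odd $r\geqslant3$ that
\begin{align}\label{eq:step}
\E(\Gamma_a-\kappa)^r\geqslant0\quad\Longrightarrow\quad\E(\Gamma_{a+2}-\kappa)^{r-2}>0.
\end{align}
If $\kappa<a$, all cumulants of $\Gamma_{a+2}-\kappa$ are positive, and so are its moments. Let $\kappa\geqslant a$ and put $M_i=\E(\Gamma_a-\kappa)^i$, so that $M_{r-1}>0$. The identity $\E[(\Gamma_a-a)f(\Gamma_a)]=\E[\Gamma_af'(\Gamma_a)]$, with $f(t)=(t-\kappa)^{r-1}$, gives
\begin{align}
(r-1)(M_{r-1}+\kappa M_{r-2})=M_r+(\kappa-a)M_{r-1}\geqslant0.
\end{align}
It follows that
\begin{align}
\begin{split}
a(a+1)\,\E(\Gamma_{a+2}-\kappa)^{r-2}&=\E\big[(\Gamma_a-\kappa)^{r-2}\,\Gamma_a^2\big]\\
&=M_r+\kappa M_{r-1}+\kappa(M_{r-1}+\kappa M_{r-2})>0.
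\end{split}
\end{align}
This proves \eqref{eq:step}. So for large $m$ we have $I_j>0$, and hence $G_j=0$, for all odd $3\leqslant j<p$.\qed

\end{document}
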